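\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exmpl}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Gras}{\mathbb{G}r(M,\mathbb C^{T})}
\newcommand{\cp}{\operatorname{cp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\dmax}{\delta_{\max}}

\title{The sharp constant for the chordal product of Grassmannian codes\\ with many antennas and long blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

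\begin{document}
\maketitle

\begin{abstract}
The chordal product of two $M$--dimensional subspaces of $\C^T$ is the product of the squared sines of their principal angles. When $M\ge2$ divides $T\ge3M$, we show that there are codes with pairwise chordal products at least $\delta$ and at least $(2T)^{-M^2}\delta^{-(T-M)}$ elements. The Gilbert--Varshamov bound gives at most $\delta^{-(T-2M+1)}$. With a smaller constant, our bound holds for all $T\ge2M$. It follows that if $M\to\infty$ and $T/(M\log M)\to\infty$, the best coding gain $\delta^{1/M}$ of a code with $K$ elements is $(1+o(1))K^{-1/(M(T-M))}$, uniformly in $K\ge2$. The formula fails if $T/M$ stays bounded. In the same regime, for $M$ dividing $T$ and $N\ge T-2M+2$ receive antennas, we also find the $(NM)$--th root of the minimal chordal product energy up to a factor $1+o(1)$.
\end{abstract}

\section{Introduction and statement of the main results}

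Throughout the paper $M\ge2$ and $T\ge2M$ are integers, and $[A]\in\Gras$ is the column span of a $T\times M$ matrix $A$ of full rank. If $[A]$ and $[B]$ have principal angles $\theta_1\le\dots\le\theta_M$, their \emph{chordal product} is
\begin{equation}\label{eq:cp}
\cp([A],[B])=\prod_{i=1}^M\sin^2\theta_i=\frac{\det\big((A\;B)^H(A\;B)\big)}{\det(A^HA)\det(B^HB)}.
\end{equation}
A \emph{code} is a finite subset of $\Gras$. We write $\Kmax(M,T,\delta)$ for the largest size of a code whose pairwise chordal products are at least $\delta$, so that $\Kmax=1$ if $\delta>1$. For $K\ge2$ we put
\[
\dmax(M,T,K)=\max\min_{i\ne j}\cp([A_i],[A_j]),\qquad
\EE_N(M,T,K)=\min\sum_{i\ne j}\cp([A_i],[A_j])^{-N},
\]
where the outer maximum and minimum run over codes with $K$ elements and $N$ is a positive integer.

\'Alvarez-Vizoso, Beltr\'an, Cuevas, Santamar\'ia, Tu\v cek and Peters \cite{ABC} computed the distribution function $F_M(\delta;T)$ of the chordal product of two uniformly random subspaces. From it they deduced the Gilbert--Varshamov bound
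\begin{equation}\label{eq:GV}
\Kmax(M,T,\delta)\ge1/F_M(\delta;T),
\end{equation}
and an upper bound for $\EE_N$ when $N\le T-2M$. The right--hand side of \eqref{eq:GV} is at most $\delta^{-(T-2M+1)}$, see \eqref{eq:F} below. We determine how far \eqref{eq:GV} can be improved, on the scale of the coding gain, when $M$ is large and $T$ is much larger than $M\log M$.

\subsection{The role of the constant in information theory}

In a non--coherent channel with $M$ transmit antennas, $N$ receive antennas and coherence time $T$, the probability of confusing two codewords at high signal--to--noise ratio is proportional to $(\mathrm{SNR}\cdot\cp^{1/M})^{-NM}$, see \cite{ABC}. Thus the \emph{coding gain} $\delta^{1/M}$ multiplies the transmitted power, and the $(NM)$--th root of the energy divides it in the union bound. The order of these quantities in $K$ gives the power needed for each additional bit. The constant in front gives the power itself, and knowing it up to $1+o(1)$ means knowing the power up to $o(1)$ decibels.

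\subsection{Main results of the paper}

Our first result is an existence theorem of Minkowski--Hlawka type.

\begin{thm}\label{th:main}
Assume that $M$ divides $T$ and that $T\ge3M$. Then, for every $\delta>0$,
\[
\Kmax(M,T,\delta)\ \ge\ c(M,T)\,\delta^{-(T-M)}\ \ge\ (2T)^{-M^2}\delta^{-(T-M)},
\]
where
\[
c(M,T)=\frac{\pi^{M^2}}{48M\cdot10^{M(M-1)/2}}\prod_{j=1}^M\frac{(T-M-j)!}{(T-j)!}.
\]
\end{thm}

\begin{exmpl}
Let $M=2$ and let $T\ge6$ be even. Theorem \ref{th:main} gives
\[
\Kmax\ge\frac{\pi^4\,\delta^{-(T-2)}}{960\,(T-1)(T-2)^2(T-3)}.
\]
As $\delta\to0$, the bound \eqref{eq:GV} is asymptotic to $2\delta^{-(T-3)}/((T-1)(T-2)^2)$. The ratio of the two is about $1/(20(T-3)\delta)$, so the improvement concerns small $\delta$, that is, large codes.
\end{exmpl}

The logarithm of the constant in Theorem \ref{th:main} has size $M^2\log T$. When $T\gg M\log M$ this is negligible in comparison with the dimension $M(T-M)$ of the Grassmannian. The same feature holds without divisibility.

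\begin{thm}\label{th:twosided}
For all $T\ge2M$ and $K\ge2$, the normalized coding gain
\[
g(M,T,K)=\dmax(M,T,K)^{1/M}\,K^{\frac1{M(T-M)}}
\]
satisfies
\[
(12T)^{-\frac{12M}{T-M}}\ \le\ g(M,T,K)\ \le\ 4^{1/M}.
\]
If $K\ge M$, then also $g(M,T,K)\le86^{1/M}(1-M/T)$.
\end{thm}

\begin{cor}[Sharp constant]\label{cor:sharp}
If $M\to\infty$ and $T/(M\log M)\to\infty$, then
\[
\dmax(M,T,K)^{1/M}=(1+o(1))\,K^{-\frac1{M(T-M)}}\qquad\text{uniformly in }K\ge2.
\]
If $M\to\infty$ and $T\le\lambda M$ for a fixed $\lambda$, then $\limsup\,\sup_{K\ge M}g(M,T,K)\le1-1/\lambda$.
\end{cor}

So the hypothesis on $T$ is necessary up to the factor $\log M$. We do not know whether that factor can be removed. For comparison, the lower bound for $g$ that follows from \eqref{eq:GV} tends to $0$ as $K\to\infty$, for every $M\ge2$ and $T\ge2M$.

\begin{rmk}
For fixed $M$ and $T\to\infty$, Theorem \ref{th:twosided} leaves a factor $4^{1/M}$ open. Fix a subspace of dimension $T-M+1$ and choose a line in its intersection with each codeword. This shows that $\Kmax(M,T,\delta)$ is at most the largest number of lines in $\C^{T-M+1}$ with pairwise squared sines at least $\delta$. The Gilbert--Varshamov bound for such lines is $\delta^{-(T-M)}$. Hence, for fixed $M$, an improvement of Theorem \ref{th:main} by a factor exponential in $T$ would improve that classical bound exponentially too.
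\end{rmk}

The construction also controls the energy in a range where its average over independent uniform codewords is infinite.

\begin{thm}\label{th:energy}
Assume that $M$ divides $T$, that $T\ge3M$ and that $N\ge T-2M+2$. For an absolute constant $C$ and all $K\ge2$,
\[
32^{-N}\,K^{\frac{T+N-1}{T-M}}\ \le\ \EE_N(M,T,K)\ \le\ T^{CNM^2/T}\,K^{\frac{T+N-1}{T-M}}.
\]
In particular, if moreover $M\to\infty$ and $T/(M\log M)\to\infty$, then
\[
\EE_N(M,T,K)^{\frac1{NM}}=(1+o(1))\,K^{\frac{T+N-1}{NM(T-M)}},
\]
uniformly in $K$ and in $N\ge T-2M+2$.
\end{thm}

The idea behind Theorem \ref{th:main} is as follows. In the proof of \eqref{eq:GV}, every possible bad neighbor of a codeword is charged separately. We take the codewords from a translate of a random lattice in an affine chart, and we make the lattice invariant under the infinite unit group of an order in a division algebra. The numerator of the chordal product is then constant on orbits of differences, although the chart is not an isometry. So we can charge once for each orbit, and the bad differences have small volume modulo the units. The proof is probabilistic and does not give explicit codes.

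\subsection{Historical discussion}

For the chordal \emph{distance}, Gilbert--Varshamov and Hamming bounds are due to Barg and Nogin \cite{BN}. For fixed $M$ and large $T$, their existence bound makes the arithmetic mean of the $\sin^2\theta_i$ about $K^{-1/(MT)}$. Theorem \ref{th:twosided} reaches the corresponding value for the geometric mean, at every rate. Upper bounds for the diversity product of unitary constellations, based on sphere packing, appear in \cite{HR}. Our upper bounds for $g$ are elementary. They combine a pigeonhole argument with the Rankin bound of \cite{CHS}.

Orders in division algebras are the standard source of coherent space--time codes with non--vanishing determinant, see \cite{EKPKL,VHLR}. For fixed $M$ and $T$, the exponent $T-M$ follows by placing the rectangular codes of Elia, Kumar, Pawar, Kumar and Lu \cite{EKPKL} in a chart, and we do not claim it as new. Lemma \ref{lem:base} is their construction. Used alone, it gives a constant $T^{-O(T^2)}$ in place of our $T^{-O(M^2)}$, and a lower bound for $g$ that tends to $0$ as $T$ grows. Likewise, the exponent of $K$ in Theorem \ref{th:energy} extends the one found by Vehkalahti, Lu and Luzzi \cite{VLL} for inverse determinant sums of lattices of square matrices. The contribution of this paper lies in the constants and in their uniformity.

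Our average over lattices adapts that of Davenport and Rogers \cite{DR}. Mean value theorems over division algebras go back to Weil \cite{Weil}, and Gargava \cite{Gar} applied them to sphere packing. Counting determinants modulo an arithmetic group is the method behind the Minkowski--Hlawka bounds for generalized Hermite constants, see \cite{Thu}. The work closest to ours is that of Campello, Ling and Belfiore \cite{CLB}. They combine random algebraic lattices with reduction by units to build universal codes for coherent channels. Their results concern the error probability for a fixed number of antennas as the block length grows. Here we need a guarantee for every pair of points of the Grassmannian, with an explicit dependence on $M$, $T$ and $\delta$.

The results that we take from the literature are stated in Appendix \ref{sec:app}.

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

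In the rest of the paper $n=T-M$. In this section $n=rM$ with $r\ge2$. Let $\OO=\OO_M$ be the order of Proposition \ref{prop:orders}, $\OO^\times$ its unit group and $d=10^{M(M-1)/2}$ its covolume. The volume of $\mathbb Gr(M,\C^k)$ is denoted by $V_k$, see \eqref{eq:V}.

We identify $Y\in\C^{n\times M}$ with the column span of $\binom{I_M}{Y}$, and we put
\[
h(Y)=\det(I_M+Y^HY),\qquad S_Y=(I_n+YY^H)^{-1/2}.
\]
The columns of $\binom{-Y^H}{I_n}S_Y$ are an orthonormal basis of the orthogonal complement of that span. Therefore
\begin{equation}\label{eq:chart}
\cp(X,Y)=\frac{\det(\Delta^HS_Y^2\Delta)}{h(X)},\qquad\Delta=X-Y.
\end{equation}

\subsection{Volume modulo the units}

Let $G=\{x\in\C^{M\times M}:|\det x|=1\}$. Since $G/\OO^\times$ is compact, there is a continuous function $\chi_0\ge0$ on $G$, with compact support, that is positive somewhere on every coset $x\OO^\times$. After averaging, we may assume that $\chi_0$ is invariant under left multiplication by unitary matrices. Put
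\[
\chi(x)=\chi_0(x)\Big/\sum_{\gamma\in\OO^\times}\chi_0(x\gamma).
\]
The sum is locally finite, so $\chi$ is continuous. Extend it to all invertible matrices by $\chi(tx)=\chi(x)$ for $t>0$.

For $k\ge M$ and $\Delta\in\C^{k\times M}$ of rank $M$, define $\chi(\Delta)=\chi((\Delta^H\Delta)^{1/2})$. Set $\chi(0)=1$, and $\chi=0$ at the other matrices of smaller rank. Then $0\le\chi\le1$ and $\chi$ is upper semicontinuous. The nonzero matrices in its support have bounded condition number. By the unitary invariance,
\begin{equation}\label{eq:partition}
\sum_{\gamma\in\OO^\times}\chi(\Delta\gamma)=1\qquad\text{whenever $\Delta$ has rank $M$}.
\end{equation}
For $t>0$, the function
\[
\chi_t(\Delta)=\chi(\Delta)\,\mathbf 1\{\det(\Delta^H\Delta)\le t\}
\]
is upper semicontinuous, is continuous almost everywhere, and has compact support.

\begin{lem}\label{lem:volume}
For $k\ge M$ we have $\int_{\C^{k\times M}}\chi_t=J_k\,t^k$, where $0<J_k\le dV_k/k$.
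\end{lem}

\begin{proof}
The measure $\chi(W^{1/2})(\det W)^{-M}dW$ on positive definite matrices is invariant under scaling. Its image under $\det$ is locally finite, so it equals $\kappa\,du/u$ for some $\kappa>0$. By \eqref{eq:wishart}, the integral in the lemma is $\kappa\,\omega_kt^k/k$. Since $\omega_k/\omega_M=V_k$, we get $J_k=MV_kJ_M/k$. It remains to show that $J_M\le d/M$.

For $0\ne a\in\OO$, the right ideal $a\OO$ has index $|\det a|^{2M}$, and its generators form the orbit $a\OO^\times$. By \eqref{eq:partition}, the number of principal right ideals of index at most $y$ is
\[
\sum_{0\ne a\in\OO}\chi_1\big(y^{-1/(2M^2)}a\big).
\]
This is a Riemann sum, asymptotic to $yJ_M/d$ as $y\to\infty$. Partial summation and \eqref{eq:hey} give
\[
\frac{J_M}{d}\le\lim_{s\downarrow1}(s-1)\zeta_\OO(s)
=\frac{\pi}{4M}\prod_{j=2}^M\zeta_{\mathbb Q(i)}(j)\prod_{j=1}^{M-1}(1-2^{-j})(1-5^{-j}).
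\]
Here $\zeta_{\mathbb Q(i)}(j)=\zeta(j)(1-3^{-j}+5^{-j}-\cdots)\le\zeta(j)$ and $\prod_{j\ge2}\zeta(j)<2.3$. The last product is at most $2/5$. Hence the right--hand side is less than $1/M$.
\end{proof}

\subsection{Random lattices}

Fix a density $\mu>0$. For $\varepsilon>0$ define $\sigma>0$ by
\[
\sigma^{2M(n-M)}\,\varepsilon^{2M^2}\,d^{\,r}=1/\mu.
\]
We regard $\OO^{r-1}$ as a lattice in $\C^{(n-M)\times M}$ by stacking blocks. Choose $U$ uniformly in one of its fundamental parallelepipeds and put
\[
\Lambda=\left\{\binom{\sigma(a+Ub)}{\varepsilon b}\ :\ a\in\OO^{r-1},\ b\in\OO\right\}\subset\C^{n\times M}.
\]
This lattice has covolume $1/\mu$, and $\Lambda\gamma=\Lambda$ for all $\gamma\in\OO^\times$. Each nonzero element has an invertible $M\times M$ block, and so has rank $M$. Let $\PP$ be a uniformly random translate of $\Lambda$. The expected number of points of $\PP$ in a Borel set $\Omega$ is $\mu\vol(\Omega)$.

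\begin{lem}\label{lem:average}
Let $\Phi\ge0$ be a bounded upper semicontinuous function with compact support on $\C^{n\times M}\times\C^{n\times M}$. Then
\[
\limsup_{\varepsilon\to0}\ \Exp\sum_{Y\in\PP}\ \sum_{0\ne\Delta\in\Lambda}\Phi(Y,\Delta)\le\mu^2\iint\Phi.
\]
\end{lem}

\begin{proof}
Such a function is a decreasing limit of continuous functions with compact support, so we may assume that $\Phi$ is continuous. Put $f(\Delta)=\int\Phi(Y,\Delta)\,dY$. Averaging over the translation turns the double sum into $\mu\sum_{\Delta\ne0}f(\Delta)$.

As $\varepsilon\to0$ we have $\sigma\to\infty$, so the terms with $b=0$ eventually vanish. If $b\ne0$, then $U\mapsto Ub$ is a surjective endomorphism of the torus $\C^{(n-M)\times M}/\OO^{r-1}$, and it preserves the uniform measure. Hence
\[
\Exp\sum_{a\in\OO^{r-1}}f\binom{\sigma(a+Ub)}{\varepsilon b}
=\mu\,\varepsilon^{2M^2}d\int_{\C^{(n-M)\times M}}f\binom{Z}{\varepsilon b}\,dZ.
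\]
The sum of these terms over $b\ne0$ is a Riemann sum that converges to $\mu\int f$.
\end{proof}

\subsection{The shaping region}

For $H>0$ let $\Omega_H=\{Y\in\C^{n\times M}:h(Y)\le H\}$, which is a compact set.

\begin{lem}\label{lem:shape}
There is $H$ such that $\vol(\Omega_H)\ge H^TV_T/(8MT)$.
\end{lem}

\begin{proof}
Expectations in this proof refer to the probability density $h^{-T}/V_T$. By \eqref{eq:hua},
\[
\Exp[h^{1/2}]\Exp[h^{-1/2}]
=\prod_{j=1}^M\frac{\Gamma(j-\frac12)\Gamma(j+\frac12)}{\Gamma(j)^2}\cdot
\frac{\Gamma(n+j)^2}{\Gamma(n+j-\frac12)\Gamma(n+j+\frac12)}\le\Big(\frac\pi2\Big)^M.
\]
Indeed, the first fraction decreases in $j$, and the second is at most $1$ by log--convexity. Put $H_1=(4\Exp[h^{-1/2}])^{-2}$ and $H_2=(4\Exp[h^{1/2}])^2$. Then
\[
0<\log(H_2/H_1)\le2\log16+2M\log(\pi/2)\le4M.
\]
By Fubini's theorem,
\begin{align*}
\frac{T}{V_T}\int_{H_1}^{H_2}\frac{\vol(\Omega_H)}{H^T}\,\frac{dH}H
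&=\Exp\Big[\min\{1,(h/H_1)^T\}-\min\{1,(h/H_2)^T\}\Big]\\
&\ge\Exp\Big[1-(H_1/h)^{1/2}-(h/H_2)^{1/2}\Big]=\frac12.
\end{align*}
So some $H\in[H_1,H_2]$ has the required property.
\end{proof}

\subsection{Removing the bad points}\label{sec:delete}

Take $H$ from Lemma \ref{lem:shape}, write $\Omega=\Omega_H$, and choose
\[
\mu=\frac1{2J_nH^T\delta^n}.
\]
Call $Y\in\PP\cap\Omega$ \emph{bad} if $\det(\Delta^HS_Y^2\Delta)\le\delta H$ for some nonzero $\Delta\in\Lambda$. Let $\mathcal C$ be the set of points of $\PP\cap\Omega$ that are not bad. By \eqref{eq:chart}, the pairwise chordal products in $\mathcal C$ exceed $\delta$.

Suppose that $\Delta$ shows $Y$ to be bad. The matrices $\Delta\gamma$, $\gamma\in\OO^\times$, are distinct elements of $\Lambda$, and they give the same determinant because $|\det\gamma|=1$. Applying \eqref{eq:partition} to $S_Y\Delta$, we obtain
\[
\sum_{0\ne\Delta'\in\Lambda}\chi_{\delta H}(S_Y\Delta')\ge1.
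\]
We now use Lemma \ref{lem:average} with $\Phi(Y,\Delta)=\mathbf 1_\Omega(Y)\chi_{\delta H}(S_Y\Delta)$. The map $\Delta\mapsto S_Y\Delta$ has real Jacobian $h(Y)^{-M}$. So the upper limit, as $\varepsilon\to0$, of the expected number of bad points is at most
\[
\mu^2\int_\Omega h(Y)^MJ_n(\delta H)^n\,dY\le\mu^2\vol(\Omega)\,J_nH^T\delta^n=\frac{\mu\vol(\Omega)}2.
\]
Consequently
\begin{equation}\label{eq:size}
\liminf_{\varepsilon\to0}\Exp|\mathcal C|\ge\frac{\mu\vol(\Omega)}2=c_*\delta^{-n},\qquad
c_*=\frac{\vol(\Omega)}{4J_nH^T},
\end{equation}
and therefore $\Kmax\ge c_*\delta^{-n}$. Lemmas \ref{lem:volume} and \ref{lem:shape}, together with $n/T\ge2/3$, give
\[
c_*\ge\frac{nV_T}{32MT\,d\,V_n}\ge\frac{V_T}{48M\,d\,V_n}=c(M,T).
\]
Finally, since $(T-j)!/(n-j)!\le T^M$ and $M\ge2$,
\[
(2T)^{M^2}c(M,T)\ge\frac{10^{M/2}}{48M}\Big(\frac{2\pi}{\sqrt{10}}\Big)^{M^2}\ge\frac1{10}\cdot15>1.
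\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{th:twosided} and Corollary \ref{cor:sharp}}

\subsection{The lower bound}

We apply Theorem \ref{th:main} to all but $O(M)$ coordinates. For the remaining ones we use the construction of \cite{EKPKL}.

\begin{lem}\label{lem:base}
Let $m\ge M$ and $t>0$. There is a set $\mathcal Z\subset\C^{m\times M}$ of at least $(12m)^{-m^2}t^{-m}$ matrices of operator norm at most $1$, such that the difference $\Delta$ of any two of them satisfies $\det(\Delta^H\Delta)\ge t$.
\end{lem}

\begin{proof}
Let $\varepsilon^{2m}=4^mt$. By \eqref{eq:ball} and averaging, some translate of $\varepsilon\OO_m$ has at least
\[
\Big(\frac\pi{2m}\Big)^{m^2}10^{-m^2/2}\,\varepsilon^{-2m^2}\ge(12m)^{-m^2}t^{-m}
\]
points in the operator norm unit ball of $\C^{m\times m}$. Keep the first $M$ columns of each point. Let $D$ be the difference of two of the original points, and let $\Delta$ consist of its first $M$ columns. The columns of $D$ have norm at most $2$, so Fischer's inequality gives
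\[
\varepsilon^{2m}\le|\det D|^2\le4^{m-M}\det(\Delta^H\Delta).
\]
Thus $\det(\Delta^H\Delta)\ge t$. In particular, the shortened matrices are distinct.
\end{proof}

If $T<4M$ put $T_1=M$, and otherwise put $T_1=M(\lfloor T/M\rfloor-1)\ge3M$. Let $m=T-T_1$. Then $M\le m<3M$ in the first case and $M\le m<2M$ in the second. Given $\delta>0$, let $\delta_1=(1+1/T)^{2M}\delta$.

There is a code in $\mathbb Gr(M,\C^{T_1})$ with pairwise chordal products at least $\delta_1$ and at least $c_1\delta_1^{-(T_1-M)}$ elements. In the first case it is a single point and $c_1=1$. In the second case Theorem \ref{th:main} provides it, with $c_1=(2T)^{-M^2}$. Choose a representative $A$ with $A^HA=I_M$ for each codeword. Take $\mathcal Z$ from Lemma \ref{lem:base} with $t=T^M\delta_1$, and consider all the matrices
\[
X=\binom{A}{T^{-1/2}Z},\qquad Z\in\mathcal Z.
\]

Let $X,X'$ come from two different pairs $(A,Z)$ and $(A',Z')$. The denominator in \eqref{eq:cp} is at most $(1+1/T)^{2M}$. We claim that the numerator is at least $\delta_1$.
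\begin{itemize}
\item If $A\ne A'$, this follows from $(X\;X')^H(X\;X')\succeq(A\;A')^H(A\;A')$.
\item If $A=A'$, put $\Delta=Z'-Z$ and let $P$ be the orthogonal projection onto the span of $X'-X=\binom{0}{T^{-1/2}\Delta}$. The numerator equals
\[
T^{-M}\det(\Delta^H\Delta)\,\det\big(X^H(I_T-P)X\big),
\]
and $X^H(I_T-P)X\succeq A^HA=I_M$.
\end{itemize}
Hence all the chordal products are at least $\delta$. Since $\delta_1^{-n}\ge e^{-2M}\delta^{-n}$, in both cases we get
\[
\Kmax(M,T,\delta)\ge c_1(12m)^{-m^2}T^{-Mm}e^{-2M}\delta^{-n}\ge(12T)^{-12M^2}\delta^{-n}.
\]
Choosing $\delta$ so that the last expression equals $K$ proves the lower bound for $g$.

\subsection{The upper bounds}\label{sec:upper}

Consider a code with $K$ elements and minimal chordal product $\delta$, and let $P_i$ be the orthogonal projection onto its $i$--th element. For $0<\eta\le1$, say that a unit vector $v\in\C^T$ is \emph{near} that element if $\|(I_T-P_i)v\|^2\le\eta$. Let $\nu(v)$ be the number of codewords that $v$ is near. If $v$ is uniform on the sphere, then $\|(I_T-P_i)v\|^2$ has law $\mathrm{Beta}(n,M)$. So \eqref{eq:beta} gives
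\begin{equation}\label{eq:near}
\Exp\nu\ge K\eta^n.
\end{equation}
The sine of the angle between complex lines satisfies the triangle inequality. Thus
\begin{equation}\label{eq:two}
\text{if $v$ is near two codewords, then they satisfy }\ \cp\le\sin^2\theta_1\le4\eta.
\end{equation}
If $\eta>K^{-1/n}$, then \eqref{eq:near} shows that $\nu(v)\ge2$ for some $v$. Hence $\delta\le4K^{-1/n}$, that is, $g\le4^{1/M}$.

Now let $K\ge M$ and $\eta=(M/K)^{1/n}$. By \eqref{eq:near}, some $v$ is near $M$ codewords. The sum of their projections has trace $M^2$, so its squared Frobenius norm is at least $M^4/T$. Expanding the square, we find two of these codewords with
\[
\sum_{i=1}^M\sin^2\theta_i\le\frac{M}{M-1}\cdot\frac{Mn}{T},
\]
which is the Rankin bound. For this pair we apply \eqref{eq:two} to $\theta_1$, and the inequality of arithmetic and geometric means to the other angles. Since $M^{1/n}\le e^{1/e}$ and $T/n\le2$,
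\[
\delta\le4\eta\left(\frac{M^2}{(M-1)^2}\cdot\frac nT\right)^{M-1}
\le8e^{2+1/e}\Big(\frac nT\Big)^MK^{-1/n}\le86\Big(1-\frac MT\Big)^MK^{-1/n}.
\]
This completes the proof of Theorem \ref{th:twosided}.

If $T/(M\log M)\to\infty$, then
\[
\frac{M\log T}{T}=\frac{M\log M}T+\frac{\log(T/M)}{T/M}\to0.
\]
So, when also $M\to\infty$, both sides of the first estimate in Theorem \ref{th:twosided} tend to $1$. The second assertion of Corollary \ref{cor:sharp} follows from the last estimate of the theorem.\qed

\section{Proof of Theorem \ref{th:energy}}

Put $\alpha=T-2M+1$. The hypotheses give $N\ge\alpha+1$, $N>T/3\ge M$ and $n\ge\max\{4,2T/3\}$.

\subsection{The lower bound}

We may assume that all the chordal products $x_{ij}$ of the code are positive. Use the notation of Section \ref{sec:upper} with $\eta=(2/K)^{1/n}$. Then $\Exp\nu\ge2$, and so $\Exp[\nu(\nu-1)]\ge2$.

The matrix $Q=2I_T-P_i-P_j$ has eigenvalues $1\pm\cos\theta_1,\dots,1\pm\cos\theta_M$, together with $T-2M$ eigenvalues equal to $2$. So $\det Q=2^{T-2M}x_{ij}$. If $v$ is near both codewords, then the segment from $0$ to $v$ lies in the ellipsoid $\{y:y^HQy\le2\eta\}$. Comparing the volume of this ellipsoid with that of the unit ball, we see that the event has probability at most
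\[
(2\eta)^T/\det Q=4^M\eta^T/x_{ij}.
\]
By \eqref{eq:two}, the event is empty unless $x_{ij}\le4\eta$. Therefore
\[
2\le4^M\eta^T\sum_{i\ne j,\ x_{ij}\le4\eta}x_{ij}^{-1}\le4^{M+N-1}\eta^{T+N-1}\sum_{i\ne j}x_{ij}^{-N}.
\]
Since $M\le N$ and $(T+N-1)/n\le N$, the energy is at least $32^{-N}K^{(T+N-1)/n}$.

\subsection{The upper bound}

Let $x=z_1\cdots z_M$ be the random chordal product of Proposition \ref{prop:source}. The density of $z_j$ at $y$ is at most $T^My^{\alpha+M-j-1}$. Hence $\Prob(z_M\le y)\le T^My^\alpha$ for all $y>0$, and $\Exp z_j^{-\alpha}\le T^M$ for $j<M$. Conditioning on $z_1,\dots,z_{M-1}$ gives the second inequality in
\begin{equation}\label{eq:F}
\min\{1,y^\alpha\}\le\Prob(x\le y)\le T^{M^2}y^\alpha,\qquad y>0.
\end{equation}
The first follows from $x\le z_M$ and \eqref{eq:beta}. Both hold for every $T\ge2M$. It follows that
\begin{equation}\label{eq:trunc}
\Exp\big[\max\{x,\delta\}^{-N}\big]=\int_\delta^\infty Ny^{-N-1}\Prob(x\le y)\,dy\le NT^{M^2}\delta^{\alpha-N}.
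\end{equation}

Take the random code $\mathcal C$ of Section \ref{sec:delete}, with $\delta$ chosen so that $c_*\delta^{-n}=3K$. Then $\delta^{-n}\le3(2T)^{M^2}K$, and Lemma \ref{lem:shape} gives
\[
\mu H^TV_T\le8MT\mu\vol(\Omega)=48MTK.
\]
Write $\EE(\mathcal C)$ for the energy of $\mathcal C$. Apply Lemma \ref{lem:average} to
\[
\Phi(Y,\Delta)=\mathbf 1_\Omega(Y)\,\mathbf 1_\Omega(Y+\Delta)\,\max\{\cp(Y,Y+\Delta),\delta\}^{-N}.
\]
Since $\mathbf 1_\Omega\le H^Th^{-T}$, Proposition \ref{prop:source} and \eqref{eq:trunc} yield
\[
\limsup_{\varepsilon\to0}\Exp\EE(\mathcal C)\le B,\qquad B=(48MTK)^2\,NT^{M^2}\delta^{\alpha-N}.
\]

For small $\varepsilon$ we thus have $\Exp\EE(\mathcal C)\le2B$, and also $\Exp|\mathcal C|\ge2K$ by \eqref{eq:size}. So some realization satisfies
\[
|\mathcal C|\ge K+\frac{K}{2B}\,\EE(\mathcal C).
\]
A uniformly random subset of $K$ elements of this realization has expected energy at most $(K/|\mathcal C|)^2\EE(\mathcal C)\le2B$. As $2+(N-\alpha)/n=(T+N-1)/n$, we conclude that
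\[
\EE_N(M,T,K)\le2(48MT)^2\,NT^{M^2}\big(3(2T)^{M^2}\big)^{N/n}\,K^{\frac{T+N-1}{n}}.
\]
We have $N>T/3$, $n\ge2T/3$ and $\log N\le\log T+N/T$. So the logarithm of the factor in front of the power of $K$ is at most $CNM^2(\log T)/T$. The last assertion of the theorem follows by taking $(NM)$--th roots.\qed

\appendix
\section{Integrals on the Grassmannian and orders in division algebras}\label{sec:app}

Spaces of complex matrices carry Lebesgue measure on the real and imaginary parts of the entries. For $k\ge M$, the volume of $\mathbb Gr(M,\C^k)$ is
\begin{equation}\label{eq:V}
V_k=\pi^{M(k-M)}\prod_{j=1}^M\frac{(M-j)!}{(k-j)!}.
\end{equation}

\begin{prop}[{\cite[Theorem 1 and Proposition 1]{ABC}}]\label{prop:source}
In the chart $Y\mapsto\big[\binom{I_M}{Y}\big]$, the uniform probability measure of $\Gras$ has density $\det(I_M+Y^HY)^{-T}/V_T$. The chordal product of two independent uniform subspaces has the law of $z_1\cdots z_M$, where the $z_j\sim\mathrm{Beta}(T-M+1-j,M)$ are independent.
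\end{prop}

For an integer $a\ge1$, a $\mathrm{Beta}(a,M)$ variable $z$ is distributed as the $a$--th smallest of $a+M-1$ independent uniform variables on $[0,1]$. Hence
\begin{equation}\label{eq:beta}
\Prob(z\le y)\ge y^a,\qquad0\le y\le1.
\end{equation}

We use three classical integrals, see \cite{Hua,James}. For $k\ge M$ and measurable $\varphi\ge0$,
\begin{equation}\label{eq:wishart}
\int_{\C^{k\times M}}\varphi(\Delta^H\Delta)\,d\Delta=\omega_k\int_{W\succ0}\varphi(W)(\det W)^{k-M}\,dW,\qquad
\omega_k=\frac{\pi^{kM-M(M-1)/2}}{\prod_{j=1}^M(k-j)!}.
\end{equation}
For $p>-1$ and $n=T-M$,
\begin{equation}\label{eq:hua}
\int_{\C^{n\times M}}\det(I_M+Y^HY)^{-T-p}\,dY=\pi^{nM}\prod_{j=1}^M\frac{\Gamma(j+p)}{\Gamma(n+j+p)}.
\end{equation}
Finally,
\begin{equation}\label{eq:ball}
\vol\{Z\in\C^{m\times m}:\|Z\|_{op}\le1\}=\pi^{m^2}\prod_{j=0}^{m-1}\frac{j!}{(m+j)!}\ge\Big(\frac\pi{2m}\Big)^{m^2}.
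\end{equation}

For $m\ge2$, let $\mathcal D_m\subset\C^{m\times m}$ be the central division algebra of degree $m$ over $\mathbb Q(i)$ whose Hasse invariants are $1/m$ at $1+i$, $-1/m$ at $2+i$ and $0$ elsewhere. Let $\OO_m$ be a maximal order in it.

\begin{prop}\label{prop:orders}
The order $\OO_m$ has the following properties.
\begin{enumerate}
\item It is a lattice in $\C^{m\times m}$ of covolume $10^{m(m-1)/2}$. The determinant of each nonzero element is a nonzero Gaussian integer.
\item The unit group $\OO_m^\times$ is discrete and cocompact in $\{x\in\C^{m\times m}:|\det x|=1\}$.
\item For $s>1$, the sum $\zeta_{\OO_m}(s)=\sum_{\mathfrak a}[\OO_m:\mathfrak a]^{-s}$ over the nonzero right ideals equals
\begin{equation}\label{eq:hey}
\prod_{j=0}^{m-1}\zeta_{\mathbb Q(i)}(ms-j)\ \prod_{j=1}^{m-1}(1-2^{j-ms})(1-5^{j-ms}).
\end{equation}
Here $\zeta_{\mathbb Q(i)}$ is the Dedekind zeta function, whose residue at $1$ is $\pi/4$.
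\end{enumerate}
\end{prop}

The first property is proved in \cite{VHLR}: the covolume is the modulus of the discriminant, which is $((1+i)(2+i))^{m(m-1)}$. The second and third are theorems of Hey, see \cite{Kle} and \cite{BR} respectively.

\begin{thebibliography}{99}

\bibitem{ABC} J. \'Alvarez-Vizoso, C. Beltr\'an, D. Cuevas, I. Santamar\'ia, V. Tu\v cek and G. Peters. Statistical characterization of the chordal product determinant of Grassmannian codes. arXiv:2210.02125, 2022.

\bibitem{BN} A. Barg and D. Yu. Nogin. Bounds on packings of spheres in the Grassmann manifold. \emph{IEEE Trans. Inform. Theory} 48, 2002.

\bibitem{BR} C. J. Bushnell and I. Reiner. Zeta functions of arithmetic orders and Solomon's conjectures. \emph{Math. Z.} 173, 1980.

\bibitem{CLB} A. Campello, C. Ling and J.-C. Belfiore. Universal lattice codes for MIMO channels. \emph{IEEE Trans. Inform. Theory} 64, 2018. arXiv:1603.09263.

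\bibitem{CHS} J. H. Conway, R. H. Hardin and N. J. A. Sloane. Packing lines, planes, etc.: packings in Grassmannian spaces. \emph{Experiment. Math.} 5, 1996.

\bibitem{DR} H. Davenport and C. A. Rogers. Hlawka's theorem in the geometry of numbers. \emph{Duke Math. J.} 14, 1947.

\bibitem{EKPKL} P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar and H.-F. Lu. Explicit space-time codes achieving the diversity-multiplexing gain tradeoff. \emph{IEEE Trans. Inform. Theory} 52, 2006. arXiv:cs/0602054.

\bibitem{Gar} N. Gargava. Lattice packings through division algebras. \emph{Math. Z.} 303, 2023.

\bibitem{HR} G. Han and J. Rosenthal. Unitary space-time constellation analysis: an upper bound for the diversity. \emph{IEEE Trans. Inform. Theory} 52, 2006. arXiv:math/0401045.

\bibitem{Hua} L. K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. American Mathematical Society, 1963.

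\bibitem{James} A. T. James. Distributions of matrix variates and latent roots derived from normal samples. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{Kle} E. Kleinert. Units of classical orders: a survey. \emph{Enseign. Math.} 40, 1994.

\bibitem{Thu} J. L. Thunder. Higher-dimensional analogs of Hermite's constant. \emph{Michigan Math. J.} 45, 1998.

\bibitem{VHLR} R. Vehkalahti, C. Hollanti, J. Lahtonen and K. Ranto. On the densest MIMO lattices from cyclic division algebras. \emph{IEEE Trans. Inform. Theory} 55, 2009. arXiv:cs/0703052.

\bibitem{VLL} R. Vehkalahti, H.-F. Lu and L. Luzzi. Inverse determinant sums and connections between fading channel information theory and algebra. \emph{IEEE Trans. Inform. Theory} 59, 2013. arXiv:1111.6289.

\bibitem{Weil} A. Weil. Sur quelques r\'esultats de Siegel. \emph{Summa Brasil. Math.} 1, 1946.

\end{thebibliography}

\end{document}
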